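# Policy Gradient versus Policy Evaluation in Continuous Time and Space: Minimax Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Zhou (2022b) reduce policy gradient (PG) for controlled diffusions to policy evaluation (PE). We ask whether this reduction preserves statistical difficulty. Consider a $d$-dimensional diffusion with a known additive control term and an unknown time-dependent drift with $s$ bounded spatial derivatives. The data are $n$ episodes of the current policy, with actions resampled at high frequency. The value of the policy can be estimated at rate $n^{-1/2}$ in every dimension. We prove that the minimax error for its gradient has exact order
$$n^{-1/2}+n^{-4(s+1)/(d+4s+2)}.$$
For Lipschitz drifts, PG is therefore as easy as PE if and only if $d\le 10$, and the error is of order $n^{-8/(d+6)}$ above that dimension. The lower bound comes from random Doob transforms of Brownian motion that are indistinguishable from it but respond differently to control. The upper bound is attained by correcting a learned critic with comparisons between different episodes.

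## 1. Introduction

An actor–critic method asks two things of its data: how good the current policy is, and in which direction to change it. In discrete time both can be answered at the Monte Carlo rate. Averaging the returns of $n$ episodes estimates the value. Averaging the returns multiplied by the scores of the actions estimates the gradient (Williams, 1992). Neither rate depends on the dimension of the state. A critic improves the constant, and Kallus and Uehara (2020) identify the best one.

In continuous time the second estimator breaks down, because its variance diverges as the time step shrinks (Munos, 2006). Working in the exploratory formulation of Wang et al. (2020), Jia and Zhou (2022b) offer a way out. They show that the gradient is itself the value of the policy for an auxiliary reward, so that the PE theory of Jia and Zhou (2022a) applies to it. The auxiliary reward, however, contains the unknown value function. It is then natural to ask: *once the critic has to be learned too, is PG still no harder than PE?*

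Subsequent work leaves this open. Jia et al. (2025) prove that the discretized representation has first-order bias and bounded variance when the value function is given. Hernandez et al. (2026) obtain convergence bounds in which the critic error is an input. The lower bounds of Paczolay et al. (2026) concern optimization with black-box reward and score feedback. In statistics for diffusions, Nickl and Ray (2020) estimate functionals of a time-homogeneous drift efficiently in low dimensions. To our knowledge, the minimax rate for the continuous-time policy gradient has not been determined in any nonparametric model.

We determine it, without logarithmic losses, for diffusions with additive control, in every dimension and for every integer smoothness $s\ge1$. The answer to the question is yes for $d\le 4s+6$ and no for $d>4s+6$. The negative part covers all estimators based on episodes of the current policy, whatever critics, baselines, test functions or learned models they use. It holds even though the agent knows the rewards, the volatility and the effect of her own actions.

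Several ingredients are borrowed. Lemma 3 is a form of the Girsanov sensitivity formula (Gobet and Munos, 2005), and its non-observable term is closely related to the frenetic term of response theory (Baiesi et al., 2009). Elbows in functional estimation go back to Bickel and Ritov (1988) and Birgé and Massart (1995). Our estimator uses higher-order corrections with hyperbolic truncation (Kerkyacharian and Picard, 1996; Robins et al., 2017) and separate samples for each factor (Newey and Robins, 2018). Our lower bound uses the mixture method (Ingster and Suslina, 2003; Robins et al., 2009) and the second-moment calculation for directed polymers (Bolthausen, 1989).

Two steps are specific to the present problem. First, a trajectory can notice a random bump in the drift while passing through it, so the usual priors need replacing. We use polymer drifts, which a single trajectory essentially cannot notice, and show that they shift the gradient. Second, the estimator uses the Bellman equation at high spatial frequencies. This lowers the effective dimension from $d$ to $d-2$ and makes the two bounds meet.

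Section 2 sets up the problem. Section 3 gives the results and the algorithm, Section 4 works through an example, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Problem Formulation and Preliminaries

The state lies in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the horizon is $1$, there is no discounting, and $X_0$ is uniform. For functions of $(t,x)$, write $\langle f,f'\rangle=\iint ff'\,dx\,dt$ and let $\|f\|$ be the supremum norm. The symbols $\nabla$ and $\Delta$ act on $x$. Let $P_\tau=e^{\tau\Delta/2}$ and $Gf(t)=\int_t^1P_{t'-t}f(t')\,dt'$.

The controlled dynamics are
$$dX_t=[b^{\rm env}(t,X_t)+u(t,X_t,a_t)]\,dt+dW_t,\tag{1}$$
where only $b^{\rm env}$ is unknown. Actions come from a policy $\boldsymbol\pi^\phi(\cdot|t,x)$. We take $\phi$ scalar, since a gradient can be estimated one coordinate at a time, and let $\phi=0$ be the current policy. Let $m^\phi(t,x)$ and $r^\phi(t,x)$ be the averages under $\boldsymbol\pi^\phi$ of $u$ and of the running reward, including any regularizer. Let $h$ be the terminal reward.

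**Assumption 1.** The function $u$ is bounded, and Lipschitz in $(t,x)$ uniformly in $a$. The functions $m^\phi(t,x)$, $r^\phi(t,x)$ and $h(x)$ are smooth in all their arguments, including $\phi$.

Put $r=r^0$, $r'=\partial_\phi r^\phi|_{\phi=0}$ and $B=\partial_\phi m^\phi|_{\phi=0}$. We index environments by $b=b^{\rm env}+m^0$, so the exploratory dynamics of the current policy are
$$dX_t=b(t,X_t)\,dt+dW_t.\tag{2}$$
Fix an integer $s\ge1$ and $K>0$, set $\alpha=s+1$, and let
$$\mathcal B=\{b\text{ continuous}:\ \|\nabla^ib\|\le K,\ 0\le i\le s\},$$
with weak derivatives. For $s=1$ this is the regularity assumed by Jia and Zhou (2022b): continuity in time and Lipschitz continuity in space.

Let $\mathsf P_b$ be the law of (2), $\mathbb E_b$ its expectation, and $\rho(t,\cdot)$ the density of $X_t$. The return and the value function are
$$Y_t=\int_t^1r(t',X_{t'})\,dt'+h(X_1),\qquad J(t,x)=\mathbb E_b[Y_t\mid X_t=x].$$
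We write $J_0$ for the value function when $b=0$; it is known and smooth. Our target is the derivative in $\phi$, at $0$, of the expected return. Integrating out the action in the representation of Jia and Zhou (2022b, Section 3.2) gives
$$g(b)=\mathbb E_b\int_0^1(B\cdot\nabla J+r')(t,X_t)\,dt.\tag{3}$$

We measure smoothness by frequency. Fix a smooth radial function $\chi$ equal to $1$ on $\{|k|\le1\}$ and to $0$ on $\{|k|\ge2\}$. For $M\in\{1,2,4,\dots\}$, let $S_M$ be the spatial Fourier multiplier $\chi(k/M)$. Put
$$f_{[1]}=S_1f,\qquad f_{[M]}=(S_M-S_{M/2})f,\qquad |f|_\nu=\sup_M M^\nu\|f_{[M]}\|.$$
Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,s,K$ and the known functions.

**Lemma 1.** *Uniformly over $\mathcal B$, we have $\rho\asymp1$, $|\rho|_\alpha\lesssim1$ and $|J|_{\alpha+1}\lesssim1$. Moreover, $\rho$ and $J$ are uniformly $1/2$-Hölder in time.*

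In an actual episode, an action is drawn from $\boldsymbol\pi^0$ at each multiple of $\Delta t$ and held until the next, where $1/\Delta t$ is an integer. The agent records the actions and the whole path of (1). Call the law of this record $\mathsf P_b^{\Delta t}$. At high frequency, it carries essentially the same information as a path of (2).

**Lemma 2.** *There is a Markov kernel $\mathsf K$ from paths to action sequences, independent of $b$, such that*
$$\chi^2\big(\mathsf P_b^{\Delta t}\,\big\|\,\mathsf P_b\otimes\mathsf K\big)\le e^{C\Delta t}-1\qquad\text{for all }b\in\mathcal B.$$

## 3. Minimax Theory of Gradient Estimation

### 3.1 Policy Evaluation

Statistically, evaluating a policy means estimating the mean of a known functional of one episode. If the functional has bounded second moment, the error is $O(n^{-1/2})$ in every dimension. Formula (3) is not of this form, because it involves $J$. The next lemma separates out a part that is.

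**Lemma 3.** *Let*
$$I_t=\int_0^tB\cdot dX,\qquad \Phi=\int_0^1\big(r'(t,X_t)+I_t\,r(t,X_t)\big)dt+I_1h(X_1),\qquad j=\rho\,B\cdot b.$$
*Then $\mathbb E_b\Phi^2\lesssim1$ and*
$$g(b)=\mathbb E_b\Phi-\langle j,J\rangle.\tag{4}$$

Any difference in rate between PG and PE thus comes from $\langle j,J\rangle$.

### 3.2 Policy Gradient

For a lower bound we must exclude degenerate problems, such as those in which actions have no effect.

**Assumption 2.** The functional $g$ is not constant on $\mathcal B$, and $A(t)=\int B\cdot\nabla J_0(t,x)\,dx$ is not identically zero.

Define
$$\varepsilon_n=\max\big\{n^{-1/2},\ n^{-4(s+1)/(d+4s+2)}\big\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, there are $c,C>0$ such that for all large $n$ and all $\Delta t\le c/n$,*
$$c\,\varepsilon_n\ \le\ \inf_{\hat g}\ \sup_{b\in\mathcal B}\ \mathbb E\,|\hat g-g(b)|\ \le\ C\varepsilon_n .$$
*The infimum is over all estimators based on $n$ independent episodes with law $\mathsf P_b^{\Delta t}$. In particular, the rate $n^{-1/2}$ is attainable if and only if $d\le4s+6$.*

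Lemma 2 allows us to work with paths of (2). We begin with the idea of the lower bound. Weight Brownian paths by a product of independent random factors of mean one. After normalization, each weighted law is a diffusion with a Markov drift, while the average weight of every path is exactly one. These drifts pull the state toward randomly placed sites, which makes it less responsive to control. The loss of response does not average out.

Here is the construction. Changing the sign of the rewards if necessary, take $[t_*,t^*]\subset(0,1)$ on which $A>0$. For a small constant $\eta>0$, set
$$N=n^{2/(d+4\alpha-2)},\qquad \ell=1/\lceil N\rceil,\qquad\theta=\eta\ell^\alpha .\tag{5}$$
Let $t_k$ run over the multiples of $\ell^2$ in the right half of $[t_*,t^*]$. Let $\psi=\Delta^{\alpha+1}\tilde\psi$, where $\tilde\psi\ne0$ is smooth, radial and supported in $\{|x|<1/2\}$. For $z$ in a shifted grid $y+\ell\mathbb Z^d$ on the torus, put $\psi_z=\psi((\cdot-z)/\ell)$. With independent uniform signs $\omega_{k,z}$, define
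$$f_k=\theta\sum_z\omega_{k,z}\psi_z,\qquad H(t,x)=\mathbb E_0\Big[\prod_{t_k>t}\big(1+f_k(X_{t_k})\big)\Big|X_t=x\Big],\qquad b_\omega=\nabla\log H .$$

In the next two lemmas, $\eta$ is small, $n$ is large depending on $\eta$, and the constants do not depend on $\eta$.

**Lemma 4.** *For every shift $y$, we have $\|\nabla^ib_\omega\|\lesssim\theta\ell^{-1-i}\le\eta$ for $0\le i\le s$, and*
$$\mathrm{TV}\big(\mathbb E_\omega\mathsf P_{b_\omega}^{\otimes n},\ \mathsf P_0^{\otimes n}\big)\lesssim\eta^2 .$$

**Lemma 5.** *Let $\Gamma(b)=\langle j,J-J_0\rangle$. There are $c_*,p_*>0$ and a shift $y$ such that $\Gamma(b_\omega)>2c_*\theta^2$ with probability at least $p_*$.*

The quantity $g+\Gamma$ is a PE problem, and $\Gamma(0)=0$. The two lemmas therefore hide a change of order $\theta^2\asymp N^{-2\alpha}$ in the gradient.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,p>0$ such that, for large $n$, every possibly randomized estimator based on $n$ paths of (2) satisfies*
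$$\sup_{b\in\mathcal B}\Pr\big(|\hat g-g(b)|\ge c\,\varepsilon_n\big)\ge p .$$

### 3.3 A Rate-Optimal Algorithm

Substituting a learned critic $v$ for $J$ in (3) leaves a bias that is linear in $J-v$. We instead estimate the effect of this error on $\langle j,J\rangle$.

If $d<4s+6$, append independent, uniformly started Brownian coordinates to the paths until $d=4s+6$. This changes neither $g$ nor $\varepsilon_n$. We may therefore assume $d\ge4\alpha+2$, so that $\varepsilon_n=N^{-2\alpha}$. Besides $N$ from (5), we use the frequencies
$$L=n^{1/(d+2\alpha+2)},\qquad N_0=n^{1/d},\qquad N_1=N^{1-2/d},\qquad Q=N/\sqrt L .$$
In the algorithm all five are rounded up to powers of two.

Let $\hat\rho$ be an estimate of $\rho$, and put
$$e=J-v,\qquad D=1-\rho/\hat\rho,\qquad\mu=e(1-D),\qquad \bar j=S_{N_1}j .$$
Both $\mu$ and $D$ have unbiased empirical versions. Since $e=\mu(1+D+D^2)+eD^3$,
$$\langle j,J\rangle=\langle\bar j,v+\mu\rangle+\langle\bar j,\mu D\rangle+\langle\bar j,\mu D^2\rangle+\langle j,(1-S_{N_1})J\rangle+\langle\bar j,eD^3\rangle.\tag{6}$$
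The statistics $T_0,\dots,T_3$ below estimate the first four terms in order. The last term is negligible.

---

**Algorithm 1: Gradient Estimation with a Corrected Critic**

Split the paths into seven batches of size $\lfloor n/7\rfloor$. Write $\mathbb E_n$ for the average over the batch in use and $\delta_x$ for the Dirac mass.

1. *Density and critic, from batches 1–3.* At each multiple $t$ of $1/n$, set $\hat\rho=S_L\mathbb E_n\delta_{X_t}$. Return $0$ if $\hat\rho$ is not everywhere positive. Define
$$\hat\mu^v_t=\mathbb E_n\big[(Y_t-v(t,X_t))\delta_{X_t}\big]/\hat\rho .$$
Starting from $v=0$, update $v\leftarrow S_L(v+\hat\mu^v)$ twice, each time with a fresh batch. Extend $\hat\rho$ and $v$ to be piecewise constant in time.

2. *Empirical fields, for all $t\in[0,1]$.* From batch 4 form $\hat j(f)=\mathbb E_n\int_0^1(fB)(t,X_t)\cdot dX_t$. From batch 5 form $\hat\mu=\hat\mu^v$ and $\hat\zeta(f)=\mathbb E_n\int_0^1(f\nabla v/\hat\rho)(t,X_t)\cdot dX_t$. From batches 6 and 7 form two copies $\hat D,\hat D'$ of $1-\mathbb E_n\delta_{X_t}/\hat\rho$.

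3. *Corrections.* Let $M^*=\max(N_0,Q^2/M)$, $Q'=16\max(Q,N_0)$ and $V=(S_N-S_{N_1})G$. Let $V\hat\zeta$ denote $\hat\zeta$ applied to the integral kernel of $V$. Compute
$$\begin{aligned}
T_0&=\hat j\big(S_{N_1}(v+\hat\mu)\big),\\
T_1&=\hat j\big(S_{N_0}(\hat D\,S_{16N_1}\hat\mu)\big)+\sum_{N_0<M\le N_1}\hat j\big((\hat D\,S_{M^*}\hat\mu)_{[M]}\big),\\
T_2&=\hat j\big(S_{N_0}(\hat\mu\;S_{Q'}\hat D\;S_{Q'}\hat D')\big),\\
T_3&=\hat j(V\hat\zeta).
\end{aligned}$$

4. *Output.* Using any batch for $\mathbb E_n\Phi$, return $\hat g=\mathbb E_n\Phi-T_0-T_1-T_2-T_3$, truncated at $\pm\sup_{\mathcal B}|g|$.

---

**Theorem 3.** *Under Assumption 1, Algorithm 1 applied to $n$ paths of (2) satisfies*
$$\sup_{b\in\mathcal B}\mathbb E|\hat g-g(b)|^2\lesssim\varepsilon_n^2 .$$

The Bellman equation enters through $T_3$. Using returns up to frequency $N$ would give the variance bound $N^d/n^2$. The heat kernel in $V$ reduces it to $N^{d-2}/n^2$, which balances the squared bias $N^{-4\alpha}$.

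## 4. An Application

Let the action $a\in[-1,1]$ push the first coordinate, so that $u=a\mathbf e_1$. Take no running reward or regularizer, and let
$$h(x)=\sin2\pi x_1,\qquad \boldsymbol\pi^\phi(a|x)=\tfrac12(1+3\phi a\cos2\pi x_1),\qquad|\phi|<\tfrac13.$$
Then $B=\cos(2\pi x_1)\mathbf e_1$ and $A(t)=\pi e^{-2\pi^2(1-t)}$. For constant drifts,
$$g(\beta\mathbf e_1)=\pi\int_0^1e^{-2\pi^2\tau}\cos(2\pi\beta\tau)\,d\tau ,$$
which is not constant in $\beta$. Both assumptions hold.

Suppose the drift is only known to be bounded and Lipschitz, with given constants. Then $O(\epsilon^{-2})$ high-frequency episodes give the value to accuracy $\epsilon$. For its derivative in the single parameter $\phi$, the necessary and sufficient number of episodes has order
$$\epsilon^{-\max\{2,\ (d+6)/8\}} .$$

This cost comes from collecting all the data under one policy. By Girsanov's theorem, the expected exploratory return has derivatives of every order in $\phi$ near $0$, bounded uniformly over $\mathcal B$. If episodes can be run at other parameters, a classical difference formula of order $k$ with step $n^{-1/(2k+2)}$ has error $O(n^{-k/(2k+2)})$ (cf. Fabian, 1967). Above the critical dimension, perturbing the parameter thus beats every on-policy estimator by a power of $n$.

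## 5. Conclusion

The reduction of PG to PE preserves the parametric rate exactly up to dimension $4s+6$. Beyond that dimension, no critic learned from the same episodes can restore it.

The lower bound carries over to every larger model, including those with unknown rewards, volatility or control term. The matching upper bound uses the known control term and unit volatility, and we do not know the exact rate without them. We also leave open time-homogeneous drifts, ergodic tasks, and the transition from $\Delta t\lesssim1/n$ to a fixed time step.

## Appendix. Proofs of Statements

We use the following standard facts (Bahouri et al., 2011, Chapter 2).

- **(F1)** The kernel of $S_M$ has $L^1$ norm $O(1)$ and supremum $O(M^d)$. If $f$ has spectrum in $\{|k|\le 2M\}$, then $\|\nabla f\|\lesssim M\|f\|$. For $M\ge2$, $\|P_\tau f_{[M]}\|\lesssim e^{-c\tau M^2}\|f_{[M]}\|$.
- **(F2)** For $\nu>0$, $\|f-S_Mf\|\lesssim M^{-\nu}|f|_\nu$ and $|ff'|_\nu\lesssim\|f\||f'|_\nu+|f|_\nu\|f'\|$. If $f\gtrsim1$ and $|f|_\nu\lesssim1$, then $|1/f|_\nu\lesssim1$.
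- **(F3)** Consequently, if $F$ has spectrum in $\{|k|\ge M/4\}$, then $|\langle F,f\rangle|\lesssim\|F\|M^{-\nu}|f|_\nu$.

### Proof of Lemma 1

For any bounded measurable drift, Duhamel's formula gives
$$J=J_0+G(b\cdot\nabla J),\qquad\rho(t)=1-\int_0^t\operatorname{div}P_{t-t'}(\rho b)(t')\,dt'.\tag{7}$$
Since $\|\nabla P_\tau f\|\lesssim\tau^{-1/2}\|f\|$, the singular Gronwall inequality yields $\|\nabla J\|\lesssim1$ and $\|\rho-1\|\lesssim\|b\|$.

Let $\mathcal E_b$ be the Girsanov density with respect to $\mathsf P_0$, so that $\rho_b(t,x)=\mathbb E_0[\mathcal E_b|X_t=x]$. We have $\mathcal E_b\mathcal E_{-b}\ge e^{-K^2}$. By Cauchy–Schwarz, $\rho_b\rho_{-b}\ge e^{-K^2}$, and hence $\rho\gtrsim1$.

By (7) and (F1), for $0\le\nu\le s$,
$$|J|_{\nu+2}\lesssim1+|b\cdot\nabla J|_\nu,\qquad|\rho|_{\nu+1}\lesssim1+|\rho b|_\nu .$$
Apply these for $\nu=0,1,\dots,s$ in turn, using (F2) and $|b|_s\lesssim1$. Time regularity follows by writing Duhamel's formula between two times and using $\|P_\tau f-f\|\lesssim\sqrt\tau\|\nabla f\|$. ∎

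### Proof of Lemma 2

Let $\mathsf R_b$ be the law under which $X$ solves (2), while actions are drawn from $\boldsymbol\pi^0$ on the grid but have no effect. On the $i$th interval put $\xi_t=u(t,X_t,a_i)-m^0(t,X_t)$. Let $\bar\xi_i$ be its initial value, and let $\mathcal E_i$ be the stochastic exponential of $\int\xi\cdot dW$ over the interval. Then $d\mathsf P_b^{\Delta t}/d\mathsf R_b=\prod_i\mathcal E_i$.

Let $x_i$ and $w_i$ be the increments of the lifted path $X$ and of $W$ over the interval. Put
$$k_i=1+\bar\xi_i\cdot x_i\mathbf 1_{\{|x_i|\le c\}},$$
with $c$ so small that $k_i\ge1/2$. Since $\bar\xi_i$ is centered under the policy, $k_i$ integrates to one in $a_i$. Define $\mathsf K$ by tilting the law of each $a_i$ by $k_i$. Then $d(\mathsf P_b\otimes\mathsf K)/d\mathsf R_b=\prod_ik_i$.

Under $\mathsf R_b$, condition on the history just before $a_i$ is drawn. Both $\mathcal E_i$ and $k_i$ have mean one. Both differ from $1+\bar\xi_i\cdot w_i$ by $O(\Delta t)$ in $L^2$: the first by Itô's isometry and Assumption 1, the second by boundedness of $b$ and Gaussian tails. The conditional mean of $\mathcal E_i^2/k_i$ is therefore
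$$1+\mathbb E\big[(\mathcal E_i-k_i)^2/k_i\big]\le1+C\Delta t^2 .$$
Multiplying over the $1/\Delta t$ intervals proves the claim. ∎

### Proof of Lemma 3

Along the path, $dJ=-r\,dt+\nabla J\cdot dW$. The product $I_tJ(t,X_t)$ therefore has drift $-I_tr+JB\cdot b+B\cdot\nabla J$. Take expectations and compare with (3). The moment bound follows from boundedness of the coefficients. ∎

### Proof of Lemma 4

*Regularity.* Since $\psi=\Delta^{\alpha+1}\tilde\psi$ and $\alpha\ge2$,
$$\|\nabla^iP_\tau f_k\|\lesssim\theta\ell^{-i}(1+\tau/\ell^2)^{-3},\qquad 0\le i\le\alpha.\tag{8}$$
Telescoping the product that defines $H$ gives
$$H(t)-1=\sum_{t_k>t}P_{t_k-t}\big(f_kH(t_k)\big)=H_1(t)+H_2(t),\tag{9}$$
where
$$H_1(t)=\sum_{t_k>t}P_{t_k-t}f_k,\qquad H_2(t)=\sum_{t_k>t}P_{t_k-t}\big(f_k(H(t_k)-1)\big).$$
By (8), $\|\nabla^iH_1\|\lesssim\theta\ell^{-i}$. There are $O(\ell^{-2})$ times $t_k$. Hence $\Theta=\max_{0\le i\le\alpha}\ell^i\|\nabla^i(H-1)\|$ satisfies $\Theta\le C\theta+C\theta\ell^{-2}\Theta$. As $\theta\ell^{-2}\le\eta$, we obtain
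$$\|\nabla^i(H-1)\|\lesssim\theta\ell^{-i},\qquad 0\le i\le\alpha.\tag{10}$$
The chain rule gives the bounds on $b_\omega$.

*Likelihood.* Between the times $t_k$, $H$ solves the backward heat equation, so $d\log H=b_\omega\cdot dX-\frac12|b_\omega|^2dt$. At $t_k$, $\log H$ jumps by $-\log(1+f_k)$. Girsanov's formula becomes
$$\frac{d\mathsf P_{b_\omega}}{d\mathsf P_0}=\frac{Z_\omega}{H(0,X_0)},\qquad Z_\omega=\prod_k\big(1+f_k(X_{t_k})\big).$$

*The denominator.* Expand each $f_k$ in (9). The terms indexed by $(k,z)$ are orthogonal in $L^2(\omega)$, because $H(t_k)$ depends only on later signs. Since $t_k\ge t_*$, the kernel of $P_{t_k}$ has bounded derivatives. With (10), this gives
$$\|P_{t_k}(\psi_zH(t_k))\|\lesssim\ell^{d+2\alpha+2}+\theta\ell^d\lesssim\theta\ell^d .$$
There are $O(\ell^{-d-2})$ pairs $(k,z)$, so for every $x$,
$$\mathbb E_\omega|H(0,x)-1|^2\lesssim\theta^4\ell^{d-2}\le\eta^4/n^2.\tag{11}$$

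*The numerator.* For an independent copy $\omega'$, let $R=\mathbb E_0[Z_\omega Z_{\omega'}]$. It has mean one and is affine in each sign. By the Markov property, the coefficient of $\omega_{k,z}$ is
$$\theta\int\psi_z\,(1+f'_k)\,U^-U^+dx .$$
Here $U^-(x)$ and $U^+(x)$ are the conditional means, given $X_{t_k}=x$, of the products of the factors $1+f_l+f_l'+f_lf_l'$ over earlier and later times respectively.

Apply the expansion (9) to these factors. By (8), the supremum $\Theta'$ of $|U^+-1|$ over all $k$ and $x$ satisfies
$$\Theta'\lesssim\theta+\theta^2\ell^{-2}+\theta\ell^{-2}\Theta'.$$
So $\Theta'\lesssim\theta$. The same holds for $U^-$, since $\mathsf P_0$ is reversible. As $\int\psi_z=0$, each coefficient is $O(\theta^2\ell^d)$.

The bounded-differences inequality (McDiarmid, 1989) states that $\mathbb Ee^{\gamma(R-\mathbb ER)}\le\exp(\gamma^2\sum_ic_i^2/8)$ when changing the $i$th independent variable changes $R$ by at most $c_i$. Thus
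$$\mathbb ER^n\le\mathbb Ee^{n(R-1)}\le\exp(Cn^2\theta^4\ell^{d-2})\le e^{C\eta^4}.$$
Let $\Lambda=\mathbb E_\omega\prod_{i\le n}Z_\omega(X^i)$. Then $\mathbb E_0\Lambda^2=\mathbb ER^n$, and $\mathbb E_0\Lambda=\mathbb E_\omega(\mathbb E_0Z_\omega)^n\ge1$ by Jensen's inequality. Hence $\mathbb E_0|\Lambda-1|\lesssim\eta^2$.

*Conclusion.* For positive numbers $x_i$, we have $1-\prod x_i\le\sum|x_i-1|$. The mixture density $\bar\Lambda$ therefore satisfies
$$\bar\Lambda\le\Lambda+\mathbb E_\omega\Big[\prod_i\frac{Z_\omega(X^i)}{H(0,X_0^i)}\ \sum_i|H(0,X_0^i)-1|\Big].$$
Since $X_0$ is uniform under $\mathsf P_{b_\omega}$, (11) shows that the last term has mean $O(\eta^2)$. So $\mathrm{TV}=\mathbb E_0(\bar\Lambda-1)_+\lesssim\eta^2$. ∎

### Proof of Lemma 5

In this proof $\|\cdot\|_2$ is the $L^2$ norm in $(t,x,\omega)$, and $b=b_\omega$. The operators $G$, $\nabla G$ and $\nabla^2G$ are bounded in this norm, by Fourier series in $x$ and Young's inequality in $t$.

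*Step 1: the drift.* The kernel of $\nabla P_\tau$ has squared $L^2$ norm $O(\tau^{-1-d/2})$. Together with (10), this gives
$$\int|\nabla P_\tau(\psi_z(H(t_k)-1))|^2dx\lesssim\theta^2\ell^{d-2}\min\{1,(\ell^2/\tau)^{1+d/2}\}.$$
Summing the orthogonal terms of $\nabla H_2$ yields $\|\nabla H_2\|_2\lesssim\theta^2/\ell$. Since $b-\nabla H_1=\nabla H_2+(1/H-1)\nabla H$,
$$\|b-\nabla H_1\|_2\lesssim\theta^2/\ell.\tag{12}$$

*Step 2: the value function.* Let
$$w=GH_1=\sum_{t_k>t}(t_k-t)P_{t_k-t}f_k .$$
By (8), $\|\nabla^iw\|\lesssim\theta\ell^{2-i}$ for $i\le2$. Put $\bar J=J-J_0$ and $\bar J_*=\nabla w\cdot\nabla J_0$. Applying $\partial_t+\frac12\Delta$ to $\bar J_*$ and using (7), we find
$$\bar J-\bar J_*=G\big[(b-\nabla H_1)\cdot\nabla J_0+b\cdot\nabla\bar J+F\big],\qquad F=\nabla^2w:\nabla^2J_0-\nabla w\cdot\nabla r .$$
Both $F$ and $\nabla\bar J_*$ are $O(\theta)$, and $\|b\|\lesssim\theta/\ell$ is small. Taking gradients and absorbing the term $b\cdot\nabla\bar J$ gives $\|\nabla\bar J\|_2\lesssim\theta$.

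Next, $F$ is a sum of derivatives, of order at most two, of $w$ times fixed smooth functions. Thus $\|GF\|_2\lesssim\|w\|\lesssim\theta\ell^2$, and
$$\|\bar J-\bar J_*\|_2\lesssim\theta^2/\ell+\theta\ell^2.\tag{13}$$
Let $\Gamma_*=\langle B\cdot\nabla H_1,\bar J_*\rangle$. Then
$$\Gamma-\Gamma_*=\langle\rho B\cdot b,\bar J-\bar J_*\rangle+\langle B\cdot(\rho b-\nabla H_1),\bar J_*\rangle .$$
Using (12), (13), $\|\rho-1\|\lesssim\theta/\ell$ and $\|\bar J_*\|\lesssim\theta\ell$, we get
$$\mathbb E_\omega|\Gamma-\Gamma_*|\lesssim(\eta+\ell)\theta^2,\qquad|\Gamma_*|\lesssim\theta^2.\tag{14}$$

*Step 3: the main term.* Average $\Gamma_*$ over the signs and over a uniform shift $y$. By the symmetries of $\psi$, the matrix $\int\nabla P_\tau\psi_z\otimes\nabla P_\tau\psi_z\,dx$ is a multiple of the identity. Write $E(\tau)$ for its trace. Then
$$\mathbb E_y\mathbb E_\omega\Gamma_*=\frac{\theta^2}{d\,\ell^d}\sum_k\int_0^{t_k}\tau E(\tau)A(t_k-\tau)\,d\tau .$$
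For $\tau\le c\ell^2$ with $c$ small, $E(\tau)\gtrsim\ell^{d-2}$. This is because $\nabla P_\tau\psi_z-\nabla\psi_z$ has $L^2$ norm at most $\tau/2$ times that of $\nabla\Delta\psi_z$. These lags contribute at least a constant times $\theta^2$.

The integrand is nonnegative for all $\tau\le(t^*-t_*)/2$. For larger $\tau$, $E(\tau)\lesssim\ell^{2d+4\alpha+4}$, which contributes $o(\theta^2)$. Hence some shift has $\mathbb E_\omega\Gamma_*\ge4c_*\theta^2$, with $c_*>0$ independent of $\eta$.

Since $|\Gamma_*|\lesssim\theta^2$, the event $\Gamma_*\ge3c_*\theta^2$ has probability at least a constant $2p_*$. By (14) and Markov's inequality, $|\Gamma-\Gamma_*|<c_*\theta^2$ with probability at least $1-p_*$ when $\eta$ is small and $n$ is large. ∎

### Proof of Theorem 2

*The case $d\le4s+6$.* Join two drifts with different gradients by a segment in $\mathcal B$, and divide it into $\lceil C\sqrt n\rceil$ equal pieces. At the ends of some piece the gradients differ by at least a constant times $n^{-1/2}$. By Girsanov's theorem, the two $n$-sample laws have relative entropy at most $1/2$ if $C$ is large. Le Cam's two-point argument gives the claim.

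*The case $d>4s+6$.* The finitely many drifts $b_\omega$ jump at the times $t_k$, so we first mollify them in time. This preserves their spatial bounds. Under bounded almost-everywhere convergence of drifts, $\mathsf P_b$ converges in total variation. The quantity
$$\Gamma(b)=\mathbb E_b\int_0^1\big(Y_t-J_0(t,X_t)\big)(B\cdot b)(t,X_t)\,dt$$
therefore converges as well. After a fine enough mollification, Lemmas 4 and 5 hold with $b_\omega\in\mathcal B$.

Put $\Phi'=\Phi-\int_0^1J_0B\cdot dX$. By (4), $\Gamma=\mathbb E_b\Phi'-g$. Suppose that $\hat g$ has error at least $c_*\theta^2/2$ with probability at most $p_*/8$, for every $b\in\mathcal B$. Let $\hat\Gamma$ be the sample mean of $\Phi'$ minus $\hat g$. Since $n^{-1/2}=o(\theta^2)$, Chebyshev's inequality gives
$$\Pr\big(|\hat\Gamma-\Gamma(b)|\ge c_*\theta^2\big)\le p_*/4$$
for all $b\in\mathcal B$ and large $n$.

The event $\{\hat\Gamma\ge c_*\theta^2\}$ then has probability at most $p_*/4$ under $b=0$. By Lemma 5 it has probability at least $3p_*/4$ under the mixture. This contradicts Lemma 4 for a small fixed $\eta$. Finally, $\theta^2\asymp\varepsilon_n$. ∎

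### Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$ and $\lambda=\log n$, and take $n$ large. From $d\ge4\alpha+2$ and $\alpha\ge2$,
$$\varepsilon^2\asymp\frac{N^{d-2}}{n^2}\asymp\frac1n\Big(\frac{N_1}{N_0}\Big)^d,\quad N_0\le N_1,\quad N_1^{-2\alpha-1}\lesssim\varepsilon,\quad N\lesssim L^2,\quad Q^{-2\alpha}L^{-\alpha}\asymp\varepsilon.\tag{15}$$
Each of $N_0/L$, $N/N_1$ and $N_0N_1/Q^2$ grows at least like a positive power of $n$. For the last of these,
$$N_0N_1/Q^2\asymp N_0L/N^{1+2/d}\gtrsim L^{(2\alpha-2)/d}.$$
These ratios absorb factors of $\lambda$ below. By Lemma 1 and (F2), $|j|_{\alpha-1}\lesssim1$.

*Step 1: density and critic.* Consider the smoothed empirical averages in step 1 of the algorithm, each conditionally on the previous ones being accurate. Their summands have size and variance $O(L^d)$. Apply Bernstein's inequality on the time grid and a spatial net of polynomial size. With probability $1-O(1/n)$, each average is uniformly within $C\sqrt{\lambda L^d/n}\lesssim\lambda L^{-\alpha-1}$ of its conditional mean.

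On this event $\|\hat\rho-\rho\|\lesssim L^{-\alpha}$, $\hat\rho\asymp1$ and $|\hat\rho|_\alpha\lesssim1$. A critic update has conditional mean $S_LJ-S_L((J-v)D)$. It thus replaces the error $\|J-v\|$ by at most $C(\lambda L^{-\alpha-1}+L^{-\alpha}\|J-v\|)$. Two updates reach $C\lambda L^{-\alpha-1}$. By Lemma 1, the extension in time adds only $O(n^{-1/2})$.

The critic has spectrum in $\{|k|\le2L\}$, so $e_{[M]}=J_{[M]}$ for $M\ge4L$. By (F1) and (F2),
$$\begin{gathered}\|D\|\lesssim L^{-\alpha},\qquad|D|_\alpha\lesssim1,\qquad\|e\|+\|\mu\|\lesssim\lambda L^{-\alpha-1},\\ \|\nabla e\|\lesssim\lambda L^{-\alpha},\qquad|e|_\alpha+|\mu|_\alpha\lesssim\lambda/L,\qquad|\nabla v|_\alpha\lesssim\lambda.\end{gathered}\tag{16}$$
Also $|eD|_\alpha\lesssim\lambda L^{-\alpha-1}\lesssim1/N$, which gives
$$\|\mu_{[M]}\|\lesssim M^{-\alpha}/\min(M,N)\qquad\text{for }M\ge4L.\tag{17}$$
From now on we condition on batches 1–3 and on this event. Because of the truncation, its complement contributes $O(1/n)$ to the risk. The variance of $\mathbb E_n\Phi$ is $O(1/n)$, and the last term of (6) is $O(\lambda L^{-4\alpha-1})=O(\varepsilon)$.

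*Step 2: a variance bound.* Since $\rho$, $b$, $Y$, $v$, $\nabla v$ and $1/\hat\rho$ are bounded, $\hat j(f)$ and $\hat\zeta(f)$ have variance $O(n^{-1}\iint f^2)$. For $\hat\nu\in\{\hat\mu,\hat D,\hat D'\}$ and each $t$, the variable $\int f\,d\hat\nu_t$ has variance $O(n^{-1}\int f^2)$.

Let $\hat\nu_0,\dots,\hat\nu_k$ be distinct members of this set, with means $\nu_i$. Let each $U_i$ be $S_{M_i}$ or $S_{M_i}-S_{M_i/2}$, and put $F=\prod_{i=1}^kU_i\hat\nu_i$. By independence, $T=\hat j(U_0(\hat\nu_0F))$ has mean $\langle U_0j,\nu_0\prod_{i\ge1}U_i\nu_i\rangle$. We claim that
$$\operatorname{Var}T\lesssim\frac1n\prod_{i=0}^k\Big(1+\frac{M_i^d}n\Big).\tag{18}$$
By (F1), $\mathbb E|U_i\hat\nu_i(t,x)|^2\lesssim1+M_i^d/n$ at every point. Likewise,
$$\mathbb E\Big[\iint|U_0(\hat\nu_0F)|^2\,\Big|\,F\Big]\lesssim\Big(1+\frac{M_0^d}n\Big)\iint F^2 .$$
Now replace $\hat j,\hat\nu_0,\dots,\hat\nu_k$ by their means, in that order. The first replacement has mean square $O(n^{-1}\mathbb E\iint|U_0(\hat\nu_0F)|^2)$. The second tests $\hat\nu_0-\nu_0$ against $F\,U_0j$. Each later one tests $\hat\nu_i-\nu_i$ against $U_i$ applied to a bounded function times $\prod_{l>i}U_l\hat\nu_l$. In each case the test function is independent of the field being replaced. The bounds above and Cauchy–Schwarz in time give (18).

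*Step 3: the term $T_0$.* It is unbiased for $\langle\bar j,v+\mu\rangle$. By (18) with $k=0$, its variance is $O(n^{-1}+N_1^d/n^2)=O(\varepsilon^2)$.

*Step 4: the term $T_1$.* By (18) and (15), its first summand has standard deviation $O(\varepsilon)$. The summand with index $M$ has standard deviation at most a constant times
$$\varepsilon\Big(\frac{MM^*}{N_0N_1}\Big)^{d/2}\le\varepsilon\Big(\frac M{N_1}\Big)^{d/2}+\varepsilon\Big(\frac{Q^2}{N_0N_1}\Big)^{d/2}.$$
The sum over the $O(\lambda)$ dyadic values of $M$ is $O(\varepsilon)$.

By (F3) and (17), the bias of the first summand is at most
$$\sum_{M'>16N_1}|\langle\mu_{[M']}S_{N_0}j,D\rangle|\lesssim N_1^{-2\alpha-1}\lesssim\varepsilon .$$
The remaining bias consists of terms $\langle j_{[M]}\mu_{[M']},D\rangle$ with $N_0<M\le N_1$, $M'>N_0$ and $MM'>Q^2$.

If $M/16<M'<16M$, then $M\gtrsim Q$ and the term is $O(M^{-2\alpha}L^{-\alpha})$. These terms sum to $O(Q^{-2\alpha}L^{-\alpha})=O(\varepsilon)$.

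Otherwise (F3) applies at frequency $\max(M,M')$, and the term is at most a constant times
$$M^{1-\alpha}\,M'^{-\alpha}N_0^{-1}\,\max(M,M')^{-\alpha}\le(MM')^{-\alpha}N_0^{-\alpha}.$$
These terms sum to $O(\lambda Q^{-2\alpha}N_0^{-\alpha})=O(\varepsilon)$.

*Step 5: the term $T_2$.* By (18), its standard deviation is at most a constant times
$$n^{-1/2}(Q'/N_0)^d\lesssim n^{-1/2}+\varepsilon\big(Q^2/(N_0N_1)\big)^{d/2}\lesssim\varepsilon .$$
Replacing $\bar j$ by $S_{N_0}j$ in $\langle\bar j,\mu D^2\rangle$ costs $O(N_0^{1-\alpha}\lambda L^{-3\alpha-1})=O(L^{-4\alpha})=O(\varepsilon)$. Up to sign, the rest of the bias is
$$\sum_{M>Q'}\langle D_{[M]}S_{N_0}j,\ \mu(D+S_{Q'}D)\rangle .$$
By (16) and (F2), $|\mu(D+S_{Q'}D)|_\alpha\lesssim\lambda L^{-\alpha-1}$. By (F3), the sum is $O(Q^{-2\alpha}\lambda L^{-\alpha-1})=O(\varepsilon)$.

*Step 6: the term $T_3$.* The operator $V$ is bounded on $L^2$. Its squared Hilbert–Schmidt norm is at most a constant times $\sum_{0<|k|\le2N}|k|^{-2}\lesssim N^{d-2}$. Hence $\mathbb E\iint|V\hat\zeta|^2\lesssim1+N^{d-2}/n$. Replacing $\hat j$ and then $\hat\zeta$ by their means gives
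$$\operatorname{Var}T_3\lesssim n^{-1}+N^{d-2}/n^2\lesssim\varepsilon^2 .$$

The mean of $\hat\zeta$ is $(1-D)\,b\cdot\nabla v$. Put $q=\nabla e+D\nabla v$. By (7),
$$\langle j,(1-S_{N_1})J\rangle-\mathbb ET_3=\langle j,(1-S_N)J\rangle+\langle j,(S_N-S_{N_1})J_0\rangle+\langle j,V(b\cdot q)\rangle .$$
The first term is $O(N^{-2\alpha})$ by Lemma 1 and (F3). The second is $O(N_1^{-2\alpha-1})$ because $J_0$ is smooth.

For the third, (16) gives $\|q\|\lesssim\lambda L^{-\alpha}\lesssim\lambda/N\lesssim1/N_1$ and $|D\nabla v|_\alpha\lesssim1$. Thus $\|q_{[M]}\|\lesssim M^{-\alpha}$ for $M\ge4L$. The product $S_{M/16}b\cdot S_{M/16}q$ has no block at frequency $M$. For $M>N_1$ it follows that
$$\|(b\cdot q)_{[M]}\|\lesssim M^{1-\alpha}\|q\|+M^{-\alpha}\lesssim M^{1-\alpha}/N_1 .$$
Applying $G$ gains a factor $M^{-2}$ by (F1), and pairing with $j$ gains $M^{1-\alpha}$ by (F3). The third term is therefore $O(\sum_{M>N_1}M^{-2\alpha}/N_1)=O(\varepsilon)$.

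Combining these steps with (4) and (6) proves the theorem. ∎

### Proof of Theorem 1

By Lemma 2, the $\chi^2$ divergence of $(\mathsf P_b^{\Delta t})^{\otimes n}$ from $(\mathsf P_b\otimes\mathsf K)^{\otimes n}$ is at most $e^{Cn\Delta t}-1$.

For the upper bound, apply Algorithm 1 to the observed paths. By Cauchy–Schwarz and Theorem 3, its mean absolute error is $O(e^{Cn\Delta t/2}\varepsilon_n)$.

For the lower bound, take any estimator and feed it paths of (2) together with actions simulated from $\mathsf K$. Theorem 2 applies to the resulting randomized estimator. If $n\Delta t$ is below a small constant, the simulated and actual data are within $p/2$ in total variation. For some $b$, the error on actual data is then at least $c\varepsilon_n$ with probability at least $p/4$. ∎
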